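# A direct proof of the weak reachability condition for solution horizons

Claude

*Autonomous unpublished manuscript*

We consider shortest paths in an infinite acyclic network with finite out-degrees and uniformly convergent path costs. Bean and Smith showed that the optimal costs of reaching a divergent sequence of states tend to the infinite horizon optimal cost exactly when the sequence is weakly reachable. We prove this theorem, with no added hypothesis, by one chain of inequalities. The proof needs no topology on strategies, no cost-to-go function and no optimal strategy. One further elementary lemma yields both directions of their policy convergence result for a unique optimum. It also yields finite termination of their forward algorithm, under their conditions on the stopping sets, whenever the optimal first decision is unique.

*Key words:* Dynamic programming, infinite horizon optimization, shortest paths, infinite networks, weak reachability, forward algorithms.

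## Introduction

A planner facing an unending sequence of decisions can solve only a finite part of the problem. The usual practice is to compute a cheapest way of reaching some distant state and to implement its first decision. Whether this is sound depends on the states chosen as targets. If it is expensive to steer toward them, the early decisions may be distorted however remote the targets are. A horizon beyond which the first decision is no longer distorted is a *solution horizon*; see [3] for a general framework.

Existence of such horizons is established in [1] for discounted problems with a unique optimum. In [8], convergence of values and policies is studied for decisions drawn from compact metric spaces. Necessary and sufficient conditions for finite detection of an optimal first decision appear in [6], and dual methods for the shortest path formulation in [7].

The result that concerns us is due to Bean and Smith [2, Theorem 4]. It identifies the target sequences for which values converge as the *weakly reachable* ones. Their proof, the only one we know of, rests on a metric on the strategies, compactness of the resulting space and continuity of cost. The cost *to* a state is exchanged for the cost *through* it by means of a cost-to-go function. The latter cost is bounded above using weak reachability, and below by extracting a convergent subsequence of strategies.

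This paper shows that only the upper estimate of that argument need be kept. The lower estimate follows at once from the fact that a path to a distant state has many arcs, so that any continuation of it costs almost nothing. For necessity, each target serves as its own witness.

The consequences drawn in [2] can also be obtained without subsequences, including the direction of [2, Corollary 5] whose proof is omitted there. For these we borrow two classical ideas. One is to build an optimal path by repeatedly choosing a decision that preserves the optimal value, in the manner of König's lemma [5] and the thrifty strategies of [4]. The other is that finitely many alternatives leave a positive gap between the best and the next best, which underlies turnpike theorems such as that of [9].

Section 1 describes the model and proves the lemma needed for policy convergence. Section 2 proves the main theorem, independently of that lemma, and then treats policies and the forward algorithm. Section 3 bounds the stopping time in staged networks, and Section 4 concludes.

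## 1. Existence theory

### 1.1. Problem statement

We use the model of [2], with the nodes numbered as they are there. The *states* are $0,1,2,\dots$, and $0$ is the root. A *decision* is an arc $(i,j)$ with $i<j$ and a real cost $C(i,j)$. Every state can be reached from the root, and every state has finite, nonzero out-degree.

A *strategy* is an infinite path from the root, written as its sequence of decisions $\pi=(\pi_1,\pi_2,\dots)$. Its cost is $f_\pi=\sum_{i\ge1}C(\pi_i)$. We set $f=\inf_\pi f_\pi$ and call $\pi$ *optimal* if $f_\pi=f$.

A *partial strategy* is a finite path $P$ from the root. It has $|P|$ decisions and cost $C(P)$, and it extends to a strategy because out-degrees are nonzero. Finitely many partial strategies end at a given state $s$. The least of their costs is denoted $f(s)$, and one that attains it is a *shortest path to* $s$.

**Assumption 1.** The series $f_\pi$ converge uniformly in $\pi$; that is,

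$$\tau_k=\sup_\pi\Big|\sum_{i>k}C(\pi_i)\Big|\to0\quad\text{as }k\to\infty .$$

In [2] this assumption is also spelled out with absolute values inside the sum. That form implies the one above, so both are covered. By the definition of $\tau_k$,

$$|f_\pi-C(P)|\le\tau_{|P|}\quad\text{whenever }\pi\text{ begins with }P. \tag{1}$$

Since out-degrees are finite, there are only finitely many partial strategies with at most $k$ decisions. Applying (1) for one $k$ with $\tau_k<\infty$ therefore shows that $f$ is finite. Moreover, these partial strategies end at only finitely many states, so

$$|P_n|\to\infty\quad\text{whenever }P_n\text{ ends at }s_n\text{ and }s_n\to\infty. \tag{2}$$

Nothing more is required for the main theorem, and the reader may go directly to Section 2.

### 1.2. Optimal and nearly optimal strategies

**Lemma 1.** *Under Assumption 1, an optimal strategy exists. Further, for each $k\ge1$ there is a $\Delta_k>0$ such that every strategy $\pi$ with $f_\pi<f+\Delta_k$ shares its first $k$ decisions with some optimal strategy.*

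**Proof.** Let $v(P)$ be the infimum of $f_\pi$ over the strategies that begin with $P$. Then $v(P)$ is the minimum of $v$ over the finitely many extensions of $P$ by one decision. We can therefore extend $P$ forever, one decision at a time, without changing $v$. By (1), each extension $Q$ so obtained satisfies

$$|v(P)-C(Q)|=|v(Q)-C(Q)|\le\tau_{|Q|}.$$

Hence the resulting strategy costs exactly $v(P)$. When $P$ has no decisions, this strategy is optimal.

Let $\Delta_k$ be the least positive number among the finitely many differences $v(P)-f$ with $|P|=k$, or $\infty$ if none is positive. Suppose $f_\pi<f+\Delta_k$, and let $P$ consist of the first $k$ decisions of $\pi$. Then $f\le v(P)<f+\Delta_k$, so $v(P)=f$. The strategy built above from $P$ is thus optimal. $\square$

## 2. Weak reachability

The following condition, introduced in [2], asks that each target cost little more than some state that can be reached cheaply from a state of nearly optimal cost.

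**Definition** (weak reachability). A sequence of states $s_n\to\infty$ is *weakly reachable* if one can choose states $u_n$ and $t_n$, and paths from $u_n$ to $t_n$ of cost $c(u_n,t_n)$, so that for each $\varepsilon>0$ and all large $n$,

$$f(s_n)<f(t_n)+\varepsilon,\qquad c(u_n,t_n)<\varepsilon,\qquad f(u_n)<f+\varepsilon. \tag{3}$$

As in the proof of [2, Theorem 11], the choice $u_n=t_n$ with $c(u_n,t_n)=0$ is allowed.

### 2.1. Value and policy convergence

We now prove [2, Theorem 4].

**Theorem 2** (value convergence). *Under Assumption 1, a sequence of states $s_n\to\infty$ satisfies $f(s_n)\to f$ if and only if it is weakly reachable.*

**Proof.** *Sufficiency:* Let $P_n$ be a shortest path to $s_n$. For each $\varepsilon>0$ and all large $n$,

$$f-\tau_{|P_n|}\;\le\; f(s_n)\;<\;f(t_n)+\varepsilon\;\le\; f(u_n)+c(u_n,t_n)+\varepsilon\;<\;f+3\varepsilon .$$

The first inequality is (1), applied to any strategy that begins with $P_n$. The third holds because one way to reach $t_n$ is through $u_n$. The other two come from (3). By (2), $\tau_{|P_n|}\to0$, and so $f(s_n)\to f$.

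*Necessity:* If $f(s_n)\to f$, then (3) holds with $u_n=t_n=s_n$. $\square$

**Remark.** The theorem remains true if the path from $u_n$ to $t_n$ must contain an arc. For large $n$, take $t_n=s_n$ and let $(u_n,s_n)$ be the last arc of $P_n$, as is done in [2]. Then $|C(u_n,s_n)|\le\tau_{|P_n|-1}+\tau_{|P_n|}\to0$ and $f(u_n)\le f(s_n)-C(u_n,s_n)$, so $f(s_n)\to f$ again gives (3).

We turn to policies. Write $\pi^n\to\pi$ if, for each $k$, the first $k$ decisions of $\pi^n$ are those of $\pi$ for all large $n$. This is the convergence used in [2], where it is obtained under the following hypothesis.

**Assumption 2.** There is only one optimal strategy, $\pi^*$.

The last sentence of the next result is [2, Corollary 5].

**Corollary 3** (policy convergence). *Let Assumption 1 hold, let $s_n\to\infty$, and let $\pi^n$ be any strategy that begins with a shortest path to $s_n$. Then $\{s_n\}$ is weakly reachable if and only if, for each $k$ and all large $n$, $\pi^n$ shares its first $k$ decisions with some optimal strategy. In particular, if Assumption 2 also holds, $\{s_n\}$ is weakly reachable if and only if $\pi^n\to\pi^*$.*

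**Proof.** By (1) and (2), $f_{\pi^n}-f(s_n)\to0$. Theorem 2 thus makes weak reachability equivalent to $f_{\pi^n}\to f$.

If $f_{\pi^n}\to f$, then for each $k$ we eventually have $f_{\pi^n}<f+\Delta_k$, and Lemma 1 applies. Conversely, if $\pi^n$ shares its first $k$ decisions with an optimal strategy, two uses of (1) give $f\le f_{\pi^n}\le f+2\tau_k$. If this holds eventually for every $k$, then $f_{\pi^n}\to f$. $\square$

### 2.2. The forward algorithm

Finite sets of states $S_1,S_2,\dots$ are *stopping sets* if every selection $s_n\in S_n$ tends to infinity. The algorithm of [2] examines them in turn.

**Forward Algorithm.**

*Step 1.* Begin with $n=1$.

*Step 2.* For each $s\in S_n$, choose a strategy $\pi^*(s)$ that begins with a shortest path to $s$, breaking ties arbitrarily. If these strategies have a common first decision, stop and return it. If not, increase $n$ by one and repeat this step.

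The next theorem contains [2, Theorem 6]. The deduction is the one given there, but Corollary 3 lets us require uniqueness of the first decision only.

**Theorem 4.** *Let Assumption 1 hold, and let all optimal strategies have the same first decision $\pi_1^*$, as they do under Assumption 2. Suppose the stopping sets satisfy:*

(a) *Every selection $s_n\in S_n$ is weakly reachable.*

(b) *Every $S_n$ contains a state, other than the root, that lies on an optimal strategy.*

*Then the Forward Algorithm stops after finitely many steps and returns $\pi_1^*$.*

**Proof.** If the algorithm never stops, each $S_n$ contains a state $s_n$ whose chosen strategy does not begin with $\pi_1^*$. By (a), this contradicts Corollary 3 with $k=1$.

Suppose it stops at $n$, and take a state $s\in S_n$ and an optimal strategy as in (b). Replace the part of that strategy leading to $s$ by the shortest path the algorithm chose. The cost does not increase, so the new strategy is optimal. Its first decision is the one returned, which is therefore $\pi_1^*$. $\square$

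**Remark.** The exclusion of the root in (b) is tacit in [2]. A path to the root contains no decision, so with $S_1=\{0\}$ the output would be arbitrary.

## 3. Application to staged networks

Call a network *staged* if all paths from the root to a given state have the same number of decisions, the *stage* of that state. The search and Markov decision models of [2] are staged, and they become minimization problems on changing signs.

Suppose we know numbers $b_n\ge\tau_n$ with $b_n\to0$. For example, if $|C(\pi_i)|\le R\alpha^{i-1}$ for all $\pi$ and $i$, where $0<\alpha<1$, we may take $b_n=R\alpha^n/(1-\alpha)$. Let $f_n$ be the least value of $f(s)$ at stage $n$. Following [2, Theorem 11], define the stopping sets

$$S_n=\{s\text{ at stage }n:\ f(s)\le f_n+2b_n\}.$$

The gap $\Delta_1$ of Lemma 1 then gives a bound in the spirit of [9].

**Theorem 5.** *Consider a staged network with such bounds $b_n$, in which all optimal strategies have the same first decision. With these stopping sets, the Forward Algorithm returns that decision no later than the first $n\ge1$ for which $4b_n<\Delta_1$.*

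**Proof.** Let $s^*$ be the state at stage $n$ of an optimal strategy. By (1),

$$f-b_n\le f_n\le f(s^*)\le f+b_n .$$

Hence $s^*\in S_n$, and any decision returned is correct by the second part of the proof of Theorem 4. For every $s\in S_n$, (1) also gives

$$f_{\pi^*(s)}\le f(s)+b_n\le f_n+3b_n\le f+4b_n .$$

If $4b_n<\Delta_1$, Lemma 1 shows that all these strategies begin with the optimal first decision, so the algorithm stops. $\square$

The algorithm does not need to know $\Delta_1$, which enters only the bound.

## 4. Summary and conclusions

With finite out-degrees and uniformly convergent costs, no distant state can be reached for much less than the infinite horizon optimal cost. Weak reachability supplies the matching upper bound, and the value convergence theorem of Bean and Smith is the combination of these two estimates. Passing from values to decisions takes only the further fact that a nearly optimal strategy starts as some optimal strategy does.

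## References

[1] J.C. Bean and R.L. Smith, "Conditions for the existence of planning horizons," *Mathematics of Operations Research* 9 (1984) 391–401.

[2] J.C. Bean and R.L. Smith, "Conditions for the discovery of solution horizons," *Mathematical Programming* 59 (1993) 215–229.

[3] C. Bès and S. Sethi, "Concepts of forecast and decision horizons: applications to dynamic stochastic optimization problems," *Mathematics of Operations Research* 13 (1988) 295–310.

[4] L.E. Dubins and L.J. Savage, *How to Gamble If You Must* (McGraw-Hill, New York, 1965).

[5] D. König, "Über eine Schlussweise aus dem Endlichen ins Unendliche," *Acta Scientiarum Mathematicarum (Szeged)* 3 (1927) 121–130.

[6] T.D. Lortz, I.S. Dolinskaya, A. Ghate and R.L. Smith, "Solvability in infinite horizon optimization," *Operations Research Letters* 43 (2015) 498–503.

[7] C.T. Ryan and R.L. Smith, "Dual-based methods for solving infinite-horizon nonstationary deterministic dynamic programs," *Mathematical Programming* 187 (2021) 253–285.

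[8] I.E. Schochetman and R.L. Smith, "Infinite horizon optimization," *Mathematics of Operations Research* 14 (1989) 559–574.

[9] J.F. Shapiro, "Turnpike planning horizons for a Markovian decision model," *Management Science* 14 (1968) 292–300.
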